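# A Short Convergence Proof for an Adaptive Minimal Residual Solver in the Positive Definite Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadkane and Sidje proved that their solver SASMIN, started from the preconditioned right-hand side and not restarted, satisfies Elman's residual bound when the preconditioned matrix $B$ has a positive definite symmetric part. We derive this theorem, with the same constant and with restarts allowed, from two orthogonality relations and the Cauchy–Schwarz inequality. The proof uses no Krylov subspace, polynomial or step length. Under the same assumptions, one more term in the argument shows that two steps not separated by a restart multiply the residual norm by at most $1-\mu/\|B\|_2$, where $\mu$ is the smallest eigenvalue of the symmetric part. This factor is sharp.

**Key words.** Minimal residual methods, Elman's bound, GMRES, preconditioning, restarting.

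## 1 Introduction

We are concerned with the iterative solution of

$$Ax=f, \tag{1}$$

where $A$ is a real nonsingular matrix of order $n$ and $f\neq0$. Given a nonsingular preconditioner $M$, put

$$B=AM^{-1},\qquad \mu=\lambda_{\min}\Big(\frac{B+B^T}{2}\Big),\qquad L=\|B\|_2=\sqrt{\lambda_{\max}(B^TB)}.$$

The algorithm SASMIN of Sadkane and Sidje [11] minimizes the residual over a subspace, and then enlarges that subspace by the preconditioned residual. Their main theorem [11, Theorem 3.1] assumes that $\mu>0$, that the first basis vector is the normalized $M^{-1}f$, and that there is no restart. It concludes that the residuals satisfy

$$\|r_i\|_2\le\Big(1-\frac{\mu^2}{L^2}\Big)^{i/2}\|f\|_2. \tag{2}$$

This estimate is due to Elman [6, 5] for the generalized conjugate residual method (GCR), and it is a standard bound for GMRES [10]. The proof in [11] identifies the search space with a Krylov subspace, passes to a polynomial minimization problem, and refers to [5] for the last inequality. The polynomial route is also taken in [8, Theorem 6.6]. The shortest proof we know in the literature compares each residual with a trial residual $r_i-\alpha Br_i$ and optimizes $\alpha$; see [9, §5.3.2] and, for a recent extension, [7, Theorem 2.2].

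In Section 2 we prove (2) with no such comparison, by bounding the difference of two consecutive residuals from below. We then extend the argument to a sharp two-step bound. Section 3 gives a short proof of the conditional error estimate of [11] for its other algorithm, SASLU. Section 4 contains the extremal examples and a comparison with earlier proofs.

Throughout, arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. The only properties of $\mu$ and $L$ that we need are

$$u^TBu\ge\mu\|u\|^2,\qquad \|Bu\|\le L\|u\|\qquad(u\in\mathbf R^n). \tag{3}$$

We write $MGS$ for modified Gram–Schmidt orthonormalization and $m\ge2$ for the largest allowed basis size. The value $m=\infty$ means that no restart is used.

## 2 Algorithm SASMIN

With the starting vector of [11, Theorem 3.1], the method is as follows.

> $x_0=0,\quad r_0=f,\quad V_1=[\,M^{-1}f/\|M^{-1}f\|\,]$
>
> **for** $i=1,2,\dots$
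>
> 1. let $x_i$ minimize $\|f-Ax\|$ over $x\in\operatorname{span}(V_i)$, and set $r_i=f-Ax_i$
> 2. **if** $r_i=0$ **stop**
> 3. **if** $V_i$ has fewer than $m$ columns, $V_{i+1}=MGS[V_i,\,M^{-1}r_i]$
> 4. **else** $V_{i+1}=MGS[x_i,\,M^{-1}r_i]$ (restart at iteration $i$)
>
> **endfor**

Our statements refer to the iterates produced up to termination.

### 2.1 Convergence

**Theorem 2.1** *If $\mu>0$, then SASMIN, started as above, satisfies (2) at every iteration, with or without restarts.*

**Proof.** Let $i\ge0$ and $r_i\ne0$. The least squares residual $r_{i+1}$ is orthogonal to $A\operatorname{span}(V_{i+1})$. By construction, $\operatorname{span}(V_{i+1})$ contains $M^{-1}r_i$ and $x_{i+1}-x_i$. Therefore

$$r_{i+1}\perp Br_i,\qquad r_{i+1}\perp r_i-r_{i+1}. \tag{4}$$

The first relation, with (3) and the Cauchy–Schwarz inequality, gives

$$\mu\|r_i\|^2\le r_i^TBr_i=(r_i-r_{i+1})^TBr_i\le L\,\|r_i-r_{i+1}\|\,\|r_i\|. \tag{5}$$

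The second then gives

$$\|r_{i+1}\|^2=\|r_i\|^2-\|r_i-r_{i+1}\|^2\le\Big(1-\frac{\mu^2}{L^2}\Big)\|r_i\|^2 .$$

Since $r_0=f$, (2) follows. □

**Remark 2.1** The proof does not assume that the vectors passed to $MGS$ are independent, but they always are. If $r_i\neq0$ and $M^{-1}r_i$ belonged to $\operatorname{span}(V_i)$, we would have $r_i^TBr_i=0$, contrary to $\mu>0$. Also $x_i\ne0$ for $i\ge1$, because $\|r_i\|<\|f\|$. Thus neither branch breaks down.

### 2.2 Convergence over two steps

The rest of the paper is not needed for Theorem 2.1. When there is no restart at iteration $i$, the vector $r_i-r_{i+1}$ is orthogonal to $Br_{i-1}$. We may then shorten the vector to which $B$ is applied in (5) by subtracting a multiple of $r_{i-1}$.

**Proposition 2.1** *Let $\mu>0$, $i\ge1$ and $r_i\ne0$. If there is no restart at iteration $i$, then*

$$\|r_{i+1}\|\le\Big(1-\frac{\mu}{L}\Big)\|r_{i-1}\|. \tag{6}$$

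**Proof.** Put

$$t=\frac{\|r_{i+1}\|}{\|r_{i-1}\|},\qquad d=r_i-r_{i+1},\qquad u=r_i-t\,r_{i-1}.$$

Since $M^{-1}r_{i-1}\in\operatorname{span}(V_i)\subset\operatorname{span}(V_{i+1})$, the vector $Br_{i-1}$ is orthogonal to both $r_i$ and $r_{i+1}$. Hence $d^TBu=d^TBr_i=r_i^TBr_i$. The second relation in (4), used at the indices $i$ and $i-1$, gives

$$\|d\|^2=\|r_i\|^2-\|r_{i+1}\|^2,\qquad \|u\|^2=(1-2t)\|r_i\|^2+\|r_{i+1}\|^2 .$$

Consequently

$$\mu\|r_i\|^2\le d^TBu\le L\|d\|\,\|u\|\le\frac L2\big(\|d\|^2+\|u\|^2\big)=L(1-t)\|r_i\|^2,$$

that is, $t\le1-\mu/L$. □

For the same two steps, Theorem 2.1 gives only the factor $1-\mu^2/L^2$.

**Remark 2.2** Let $\mu>0$. Without restarts, (6) and the monotonicity of the residual norms yield

$$\|r_i\|\le(1-\mu/L)^{\lfloor i/2\rfloor}\|f\|.$$

With restarts and $m\ge3$, no two consecutive iterations are both restarts, so the same bound holds with exponent $\lfloor i/3\rfloor$. Finally, $r_2\in f+\operatorname{span}\{Bf,B^2f\}$, which is the set over which two steps of right-preconditioned GMRES minimize the residual. As $f$ is arbitrary, every cycle of GMRES(2) multiplies the residual norm by at most $1-\mu/L$.

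## 3 Algorithm SASLU

SASLU enlarges its basis in the same way as SASMIN, from any starting vector, but selects $x_i\in\operatorname{span}(V_i)$ by the Galerkin condition $V_i^Tr_i=0$. As in [11, §2.2], we take $M=I$, assume that $S=(A+A^T)/2$ is positive definite, and consider an iteration without restart. The matrix $V_i^TAV_i$ is then nonsingular. Put

$$e_i=A^{-1}r_i,\qquad \|e\|_S^2=e^TAe,\qquad P_i=I-V_i(V_i^TAV_i)^{-1}V_i^TA,\qquad E_i=\{e:V_i^TAe=0\}.$$

The next statement is [11, Proposition 2.2]. It is obtained there from a recurrence derived by inverting bordered LU factors. Working with the difference of two iterates avoids that computation.

**Proposition 3.1** *In this setting, suppose that $r_i\ne0$ and that $e^TAP_iAe>0$ for every nonzero $e\in E_i$. Then there is $\omega_i\in(0,1)$, depending only on $A$ and $V_i$, such that*

$$\|e_{i+1}\|_S^2\le(1-\omega_i)\|e_i\|_S^2 .$$

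**Proof.** Write $s=x_{i+1}-x_i=v+\alpha r_i$ with $v\in\operatorname{span}(V_i)$. We have $As=r_i-r_{i+1}$, and this vector is nonzero because $r_{i+1}\perp r_i$. Since $V_i^TAs=0$ and $P_iV_i=0$,

$$s=P_is=\alpha P_ir_i .$$

Moreover $s\perp r_{i+1}$ and $v\perp r_i$, so $s^TAs=s^Tr_i=\alpha\|r_i\|^2$. Thus $\alpha=\|r_i\|^2/\|P_ir_i\|_S^2$. Using $s\perp r_{i+1}$ again,

$$\|e_{i+1}\|_S^2=(e_i-s)^Tr_{i+1}=e_i^T(r_i-As)=\big(1-\varphi(e_i)\big)\|e_i\|_S^2,$$

where

$$\varphi(e)=\frac{\|Ae\|^2\;e^TAP_iAe}{\|P_iAe\|_S^2\,\|e\|_S^2}.$$

On $E_i\setminus\{0\}$, which contains $e_i$, the function $\varphi$ is continuous, positive and invariant under scaling. It therefore has a positive minimum, and any $\omega_i\in(0,1)$ not exceeding this minimum will do. □

## 4 Examples and Comparisons

### 4.1 Sharpness of the constants

Take $M=I$ and, by scaling, $L=1$. For $0<\mu<1$, let $R$ be the plane rotation through the angle $\arccos\mu$. Its norm is $1$ and its symmetric part is $\mu I$.

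**One step.** For $A=R$, every $r\in\mathbf R^2$ and every real $\alpha$,

$$\|r-\alpha Ar\|^2=(1-2\alpha\mu+\alpha^2)\|r\|^2\ge(1-\mu^2)\|r\|^2 . \tag{7}$$

Hence (2) is an equality for $i=1$.

**Two steps.** Choose a unit vector $z\in\mathbf R^2$ and set

$$A=\begin{bmatrix}\mu&0\\0&R\end{bmatrix},\qquad f=\begin{bmatrix}1\\ \sqrt\mu\,z\end{bmatrix},\qquad w=\begin{bmatrix}1\\-\sqrt\mu\,Rz\end{bmatrix}.$$

Again $A$ has norm $1$ and symmetric part $\mu I$. From $z^TRz=\mu$ we obtain

$$w^TAf=w^TA^2f=0,\qquad w^Tf=1-\mu^2,\qquad \|w\|^2=\|f\|^2=1+\mu .$$

Every $r\in f+\operatorname{span}\{Af,A^2f\}$ therefore satisfies

$$\|r\|\ge \frac{w^Tr}{\|w\|}=(1-\mu)\|f\|.$$

Hence (6) is an equality for $i=1$, and $1-\mu/L$ is the exact worst-case factor of one GMRES(2) cycle for given $\mu$ and $L$.

### 4.2 Comparisons with earlier work

- **The proof in [11].** It requires the Krylov identification [11, Proposition 3.1], the passage from polynomials in $M^{-1}A$ to polynomials in $AM^{-1}$, and the polynomial estimate of [5]. The proof of Theorem 2.1 uses none of these, and it covers restarts with no extra argument. For restarted GCR the bound was already known [5], [12, Theorem 4].

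- **The step-length proof** [9, 7]. It introduces $r_i-\alpha Br_i$, compares it with $r_{i+1}$, expands its squared norm and minimizes over $\alpha$. The single chain (5) replaces these operations and involves only residuals that the algorithm produces. The step-length proof is itself short, so the saving in length is small. What is removed is the auxiliary iteration and its parameter, and this is what makes Proposition 2.1 accessible: by (7), two successive trial steps with real step lengths cannot guarantee any factor below $1-\mu^2/L^2$.

- **Proofs by orthogonality.** These are the closest to ours. The relations (4) are standard; see [5], the geometric treatment in [4], and [7, (2.4)]. The GCR analysis in [12, Theorem 3], in the tradition of [5], also uses Pythagoras' theorem. It computes the decrease from the explicit step length and the orthogonalized search direction, and then compares that direction with $Br_i$. Inequality (5) bounds the decrease without either formula. Its pattern (coercivity, then orthogonality, then continuity) is borrowed from Céa's lemma [3].

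- **Rates linear in $\mu/L$.** Such rates are known. For unrestarted GMRES, Beckermann, Goreinov and Tyrtyshnikov [2] obtain by complex approximation a better asymptotic rate than (6), with a constant prefactor. A two-step factor $1-c\mu/L$ with some $c<1$ also follows from analyses of the extragradient method [13, 1]. We have not found the sharp inequality (6) in the literature.

## 5 Conclusion

When the symmetric part of $AM^{-1}$ is positive definite, the convergence theorem for SASMIN follows from the two relations (4). The first forces the residual to move by at least the fraction $\mu/L$ of its length, and the second turns that movement into a decrease of the norm. Both relations survive restarts. Between restarts, the orthogonality retained from the preceding step improves the two-step factor from $1-\mu^2/L^2$ to the optimal value $1-\mu/L$.
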